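\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Thompson Sampling with Gaussian Cox Processes:\\ A Sharp Smoothness Threshold for Markov Mat\'ern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when Thompson sampling from an exact Gaussian Cox process posterior learns where to place a sensor, for a fixed true rate function. We study the log-Gaussian Cox process in dimension $d$, with a Mat\'ern prior of smoothness $\nu$ such that $s=\nu+d/2$ is an integer. On the line, we prove that regret is almost surely sublinear whenever the log-rate has $s-1$ continuous derivatives, for any set of actions whose footprints have a minimum width. In dimension $d$, with $s\geq\max(d,2)$, we consider a choice among finitely many disjoint balls. If the best ball is unique, the same smoothness gives almost surely logarithmic regret, with at most the Lai--Robbins constant. In this setting the condition is sharp: there are log-rates that are H\"older of every order below $s-1$ and have linear expected regret. Hence, among these priors, matching $\nu$ to the H\"older smoothness of the truth is safe for $d\leq2$ and unsafe for $d\geq3$. Finally, the hierarchical sigmoidal and quadratic models, whose contraction theory was developed with sensor placement in mind, can have linear regret for an infinitely differentiable rate in every dimension.
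\end{abstract}

\section{Introduction}

A Gaussian Cox process (GCP) is a Bayesian model of a non-homogeneous Poisson process (NHPP) in which the rate function $\lambda$ is a transformed Gaussian process (GP). \citet{GL19} bounded the posterior mass that such models place far from the true rate $\lambda_0$, when each realisation is thinned by a known filtering function. A main motivation was sequential sensor placement, where a decision maker picks the filters one at a time and aims to detect many events. The natural way to use a GCP there is Thompson sampling (TS): draw a rate function from the posterior and act as if it were true.

This paper asks whether that works. Let $\Reg(T)$ be the reward lost in $T$ rounds relative to the best action. We look for conditions on a fixed $\lambda_0$ under which
\begin{equation}
\Reg(T)/T\to0\quad\text{almost surely.}\label{eq:goal}
\end{equation}
Contraction results cannot decide this. Their distances are weighted by the filters, so they say nothing about places that are no longer observed. Yet TS returns to such a place only if the posterior keeps enough mass on its being the best.

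Our main results concern the log-Gaussian Cox process (LGCP) with a Mat\'ern prior of smoothness $\nu$, where $s=\nu+d/2$ is an integer. These are the Markov Mat\'ern fields \citep{LRL11}. The posterior is neither tempered nor inflated, and no exploration is forced. We make four contributions.
\begin{enumerate}
\item For $d=1$ and $\log\lambda_0\in\CC^{s-1}$, we prove \eqref{eq:goal} for every set of actions whose footprints have a minimum width. The actions may overlap and form a continuum.
\item For $s\geq\max(d,2)$ and a choice among finitely many disjoint balls, we prove \eqref{eq:goal} under the same smoothness. If the best ball is unique, regret is almost surely logarithmic, with at most the Lai--Robbins constant.
\item In the setting of item 2, we show that a logarithmic loss of smoothness at the edge of one ball can make the expected regret linear. The critical H\"older exponent is therefore exactly $\nu+d/2-1$.
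\item We show that the hierarchical Sigmoidal GCP (SGCP) and Quadratic GCP (QGCP) priors studied by Grant and Leslie can have linear regret for $\lambda_0\in\CC^\infty$.
\end{enumerate}

The threshold comes from extrapolation. Outside an observed region, a Markov Mat\'ern field is predicted from its normal derivatives of orders $0,\dots,s-1$ on the boundary. After $n$ visits the posterior estimates these at resolution $n^{-1/(2s)}$. If the last of them is unbounded, the predicted log-rate elsewhere can drift to $-\infty$ while its variance stays bounded. The probability of moving the sensor can then be summable.

This separates estimation from decision making. The usual advice for estimating an $\alpha$-H\"older function is to take $\nu=\alpha$ \citep{VZ11}. That choice meets our threshold only when $d\leq2$. For example, the Mat\'ern-$5/2$ prior in three dimensions has linear regret for a rate that is H\"older of every order below $3$.

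We next review related work. Section \ref{sec:model} sets out the model, Section \ref{sec:results} states and proves the theorems, and Section \ref{sec:conclusion} discusses their limits. Technical lemmas are proved in the appendices.

\subsection{Related Literature}

The LGCP, SGCP and QGCP are described by \citet{MSW98}, \citet{AMM09} and \citet{Lloyd15}. Contraction results for GCPs include \citet{KZ15}, \citet{GL19} and \citet{DG26}. For sensor placement, \citet{Grant19} bound the Bayesian regret of TS with histogram priors, and \citet{MK22} develop posterior sampling algorithms for Cox processes.

In GP bandits, exact TS has mainly been analysed with the truth drawn from the prior \citep{RV14,TI26}. Guarantees for a fixed truth inflate the variance \citep{CG17}, temper the likelihood \citep{Roy26}, or assume noiseless observations \citep{Wang26}. For finitely many actions, \citet{May12} prove almost sure consistency under assumptions on the posteriors, \citet{KKM13} attain the bound of \citet{LR85} with independent parametric priors, and \citet{FG22} prove strong laws for regret. In our problem, data from one action keep changing the posterior for the others, and the truth need not lie in the reproducing kernel Hilbert space (RKHS) of the prior. We know of no earlier sharp H\"older threshold for TS.

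It is known that TS is sensitive to the prior \citep{HT14} and can need inflation in linear bandits \citep{HB20}. For expected improvement, \citet{Bull11} and \citet{Yar13} show failures caused by estimated hyperparameters and by analytic kernels. Theorem \ref{thm:hier} is in that spirit. Theorem \ref{thm:fail} is different, since its prior is fixed and finitely smooth.

Our proofs use the convex domination inequality of \citet{Harge04}, exponential weights in the manner of \citet{Agmon82}, and shifts of the posterior as in semiparametric theory \citep{CR15}. On the line, the key input is the solution of de Boor's conjecture by \citet{Shadrin01}, through a consequence found by \citet{Volkov05}. We also use the classical idea, going back to Jacobi, that a least squares fit is an average of interpolants.

\section{Model}\label{sec:model}

\subsection{Likelihood and Decision Problems}

Let $S=[0,1]^d$ and $\lambda_0=e^{g_0}$, with $g_0$ continuous. An \emph{action} is a measurable filtering function $\gamma:S\to[0,1]$, extended by zero outside $S$. A \emph{problem} is a set $\mathcal A$ of actions with bounded costs. The expected reward of an action is
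\[
r(\gamma,\lambda)=\int\gamma\lambda-\mathrm{cost}(\gamma).
\]
We assume that a maximiser over $\mathcal A$ exists and is chosen measurably in $\lambda$.

In round $t$ an action $\gamma_t$ is chosen, and a realisation $X_t$ of an NHPP with rate $\gamma_t\lambda_0$ is observed. We treat $X_t$ as a counting measure and define the exposure, counts and noise by
\[
E_t=\sum_{i\leq t}\gamma_i,\qquad N_t=\sum_{i\leq t}X_i,\qquad M_t=N_t-E_t\lambda_0 .
\]
The posterior $\Pi_t$ has density proportional to $\exp(\int\log\lambda\,dN_t-\int E_t\lambda)$ with respect to the prior $\Pi$. TS draws $\lambda_t\sim\Pi_{t-1}$ and lets $\gamma_t$ maximise $r(\cdot,\lambda_t)$. With $r^*=\max_\gamma r(\gamma,\lambda_0)$, its regret is $\Reg(T)=\sum_{t\leq T}(r^*-r(\gamma_t,\lambda_0))$. Rewards are bounded, so \eqref{eq:goal} implies $\EE\,\Reg(T)=o(T)$.

We study two classes of problem. A problem with $d=1$ is \emph{regular} if there is $w>0$ such that, for all $\gamma\in\mathcal A$ and $y\in S$,
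\begin{equation}
\gamma\geq w\gamma(y)\quad\text{on at least one of }[y-w,y]\text{ and }[y,y+w].\label{eq:regular}
\end{equation}
This covers indicators of unions of intervals of length at least $2w$. It therefore includes the problem of \citet{Grant19} once sensors are given a minimum length.

A \emph{site problem} has $K\geq2$ disjoint closed balls $A_1,\dots,A_K$ in the interior of $S$, and no costs. Action $k$ is a filter $\gamma^{(k)}$ that is smooth and positive on $A_k$ and zero elsewhere. We write $\theta_k=\int\gamma^{(k)}\lambda$, $\theta_k^0=\int\gamma^{(k)}\lambda_0$ and $\theta^*=\max_k\theta_k^0$. We may suppose that each site has its own i.i.d.\ sequence of realisations, revealed one per visit. Site problems with $d=1$ are regular.

\subsection{Prior Models}

Under the \emph{LGCP of order $s$} we have $\lambda=e^g$, where $g$ is the centred GP on $\RR^d$ with precision operator
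\[
L=\tau(\kappa^2-\Delta)^s .
\]
Here $\tau,\kappa>0$ are fixed, and $s>d/2$ is always an integer. The covariance $\mathsf k$ is the Mat\'ern kernel of smoothness $\nu=s-d/2$. The RKHS $\HH$ is the Sobolev space $H^s(\RR^d)$, with inner product
\[
\ip uv=\int uLv=\sum_{|\beta|\leq s}c_\beta\int D^\beta u\,D^\beta v,\qquad c_\beta>0 .
\]
For open $B\subseteq\RR^d$, let $\HH_B$ be the closure of $\CC_c^\infty(B)$ in $\HH$. Let $\Pi^B$ be the centred Gaussian law on continuous functions with RKHS $\HH_B$. The case $B=\RR^d$ is the Mat\'ern prior.

Under the \emph{SGCP} $\lambda=\lambda^*/(1+e^{-g})$, and under the \emph{QGCP} $\lambda=g^2$. In both, $g(x)=W(lx)$ for a centred stationary GP $W$ whose spectral density has an exponential moment. The variables $l^d$ and $\lambda^*$ have Gamma priors, and $W,l,\lambda^*$ are independent.

\subsection{Additional Notation}

We write $\mu(f)=\int f\,d\mu$, and identify a function with the measure having that density. For integer $\alpha$, $\CC^\alpha$ means $\alpha$ continuous derivatives; otherwise it is the H\"older class. Put $S'=[-1,2]^d$,
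\[
\psi(x)=e^x-1-x,\qquad \kl(x,y)=x\log(x/y)-x+y .
\]
Positive constants $c,C$ may depend on the problem, the prior and $g_0$. In almost sure statements they may also depend on the realisation. They never depend on time or on numbers of visits.

We use three known facts. Let $\pi(dg)\propto\exp(N(g)-\int Ee^g)\,\Pi^B(dg)$ be a posterior, with mean $m=\pi(g)$ and mean rate $\bar\lambda=\pi(e^g)$. First, the Cameron--Martin formula gives, for $u\in\HH_B$ and $F\geq0$,
\begin{equation}
\pi\big(F(g)\big)=\pi\big(F(g+u)e^{D_u(g)}\big),\quad D_u(g)=N(u)-\int Ee^g(e^u-1)-\ip gu-\tfrac12\|u\|_\HH^2 .\label{eq:shift}
\end{equation}
For $u\in\CC_c^\infty(B)$ we have $\ip gu=\int gLu$. Second, taking $F=1$ and differentiating at $u=0$ shows that $m\in\HH_B$ and
\begin{equation}
\ip mu=(N-E\bar\lambda)(u),\qquad u\in\HH_B.\label{eq:stein}
\end{equation}
Third, because the likelihood is log-concave in $g$,
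\begin{equation}
\pi\big(F(g-m)\big)\leq\Pi^B\big(F(g)\big)\label{eq:harge}
\end{equation}
for every lower semicontinuous convex $F\geq0$ on $\CC(S')$. In finite dimensions this is Theorem 1.1 of \citet{Harge04}. Truncating a series expansion of $g$ extends it to Lipschitz convex $F$, and increasing limits give the general case. By Fernique's theorem it follows that, for non-integer $0<\beta<\nu$,
\begin{equation}
\pi\big(\exp(c\|g-m\|^2_{\CC^\beta(S')})\big)\leq C,\label{eq:tail}
\end{equation}
with constants that do not depend on $N$ or $E$.

\section{Regret Results}\label{sec:results}

Our first two theorems give conditions under which TS succeeds.

\begin{theorem}\label{thm:line}
Let $d=1$, $s\geq1$ and $g_0\in\CC^{s-1}(S)$. In every regular problem, TS under the LGCP of order $s$ satisfies \eqref{eq:goal}.
\end{theorem}

\begin{theorem}\label{thm:sites}
Let $s\geq\max(d,2)$ and $g_0\in\CC^{s-1}(S)$. In every site problem, TS under the LGCP of order $s$ satisfies \eqref{eq:goal}. If the best site is unique, then almost surely
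\begin{equation}
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\leq\sum_{k:\,\theta_k^0<\theta^*}\frac{\theta^*-\theta_k^0}{\kl(\theta_k^0,\theta^*)} .\label{eq:LR}
\end{equation}
\end{theorem}

The right side of \eqref{eq:LR} is the Lai--Robbins constant for Poisson rewards with means $\theta^0_k$. To state the converse, for a ball $A$ with centre $x_A$ and radius $R$ put
\[
\delta(x)=R^2-|x-x_A|^2,\qquad \zeta_A=(-1)^s\,\delta^{s-1}\log(1/\delta)\,\mathbf 1\{\delta>0\}.
\]
The function $\zeta_A$ lies in $\CC^\alpha(S)$ for every $\alpha<s-1$.

\begin{theorem}\label{thm:fail}
Let $s\geq\max(d,2)$ and consider any site problem. Let $g_0=f+a\zeta_{A_1}$, with any $f\in\CC^{s-1}(S)$ and any $a>0$. With positive probability, TS under the LGCP of order $s$ chooses site $1$ in every round. In particular, $\EE\,\Reg(T)\geq cT$ if $\theta_1^0<\theta^*$.
\end{theorem}

\begin{theorem}\label{thm:hier}
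Consider a site problem, in any dimension, with $\int\gamma^{(1)}>\int\gamma^{(k)}$ for all $k\neq1$. Suppose that $\lambda_0$ is constant on $A_1$. With positive probability, TS under the SGCP or the QGCP chooses site $1$ in every round. In particular, $\EE\,\Reg(T)\geq cT$ for some positive $\lambda_0\in\CC^\infty(S)$.
\end{theorem}

Fix $s\geq\max(d,2)$. By Theorems \ref{thm:sites} and \ref{thm:fail}, property \eqref{eq:goal} holds for all site problems and all $g_0\in\CC^\alpha(S)$ if and only if
\[
\alpha\geq\nu+d/2-1 .
\]
When $d=1$, Theorem \ref{thm:line} gives the same equivalence for all regular problems. Since $a$ can be arbitrarily small, failures occur arbitrarily close to every $f\in\CC^{s-1}(S)$ that has a suboptimal site, in each $\CC^\alpha$ norm with $\alpha<s-1$.

\subsection{Sublinear regret in general problems}

Theorem \ref{thm:line} rests on a criterion that holds in every dimension and for every set of actions. We prove it in Section \ref{sec:general}.

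\begin{theorem}\label{thm:general}
Consider TS in any problem under the LGCP of order $s$, and let $m_t=\Pi_t(g)$. If $\{m_t:t\geq0\}$ is almost surely relatively compact in $\CC(S')$, then \eqref{eq:goal} holds.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:line}: Regular problems on the line}

We show that $m_t$ is, up to a controlled term, an exact smoothing spline with data-dependent weights. We then apply a bound that holds for all weights.

\subsubsection{Stability of Smoothing}

Let $V\geq0$ be bounded, measurable and zero outside $S$. Let $\mathcal S_Vf$ minimise $\|m\|_\HH^2+\int V(m-f)^2$ over $m\in\HH$. Equivalently, it is the solution in $\HH$ of $Lm+V(m-f)=0$. The following lemma is proved in Appendix \ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
For $d=1$, $\|\mathcal S_Vf\|_{\CC^{s-1}(\RR)}\leq C\|f\|_{\CC^{s-1}(S)}$, where $C$ depends only on $s,\tau,\kappa$.
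\end{lemma}

\subsubsection{Decomposition of the Noise}

The next lemma, proved in Appendix \ref{app:noise}, holds however the actions are chosen from past data.

\begin{lemma}\label{lem:noise}
In a regular problem, almost surely, for every $\epsilon>0$ there is $C_\epsilon<\infty$ with the following property. For every $t$ we can write $M_t=E_tp_t+L(z_t+z_t')$, where $z_t,z_t'\in\HH$ and
\[
\|p_t\|_{\CC^{s-1}(\RR)}\leq\epsilon,\qquad\|z_t\|_{\CC^{s-1}(\RR)}\leq\epsilon,\qquad\|z_t'\|_\HH\leq C_\epsilon .
\]
\end{lemma}

\subsubsection{Concluding the Proof}

Write $\Pi_t(e^g)=e^{m_t+v_t}$. Then $e^{v_t}=\Pi_t(e^{g-m_t})\geq1$. By \eqref{eq:tail} with $s-1<\beta<s-1/2$, the $v_t$ are bounded in $\CC^\beta(S)$. They are therefore relatively compact in $\CC^{s-1}(S)$.

Take $\epsilon<\min(1,\min\lambda_0/2)$ in Lemma \ref{lem:noise}, and put $Z_t=z_t+z_t'$. Equation \eqref{eq:stein} becomes
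\[
L(m_t-Z_t)+E_t\big(e^{m_t+v_t}-\lambda_0-p_t\big)=0 .
\]
Let $f_t=\log(\lambda_0+p_t)-v_t-Z_t$. By the mean value theorem, the last bracket equals $m_t-Z_t-f_t$ times a positive continuous function. Hence, for some weight $V_t\geq0$,
\[
m_t=Z_t+\mathcal S_{V_t}f_t .
\]
The functions $g_0-v_t$ lie in a compact subset of $\CC^{s-1}(S)$, and smooth functions are dense in that space. So there are $\tilde f_t\in\HH$, bounded in $\HH$ uniformly in $t$, with $\|f_t-\tilde f_t\|_{\CC^{s-1}(S)}\leq C\epsilon$. Here $C$ does not depend on $\epsilon$.

The minimising property gives $\|\mathcal S_{V_t}\tilde f_t\|_\HH\leq\|\tilde f_t\|_\HH$. By Lemma \ref{lem:smooth}, all $m_t$ are then within uniform distance $C\epsilon$ of a bounded subset of $\HH$. Such subsets are relatively compact in $\CC(S')$, and $\epsilon$ is arbitrary. Thus $\{m_t\}$ is totally bounded and Theorem \ref{thm:general} applies. $\square$

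\subsection{The posterior after repeated visits to one site}\label{sec:one}

Theorems \ref{thm:sites} and \ref{thm:fail} both follow from one expansion. Let $s\geq\max(d,2)$. Fix a site $A$ with filter $\gamma$, and take its centre as the origin. Let $g_0=f+a\zeta_A$, with $f\in\CC^{s-1}(S)$ and $a\geq0$. Let $B$ be either $\RR^d$ or a concentric open ball with $A\subset B\subset S$.

Let $\pi_n$ be the posterior under $\Pi^B$ after $n$ visits to $A$, with counts $N$, noise $M$, mean $m$ and mean rate $\bar\lambda$. Put
\[
h=n^{-1/(2s)},\qquad\rho=\gamma\lambda_0,\qquad\Lambda_n(g)=n\int_A\rho\,\psi(g-g_0),\qquad\mu_n=N-n\gamma\bar\lambda .
\]
For $v\in H^s(A)$, let $\mathcal Ev$ be its extension of least norm in $\HH_B$. Define
\[
\Phi=\mathcal E\big((-1)^s\delta^{s-1}\big),\qquad\mathcal V=\{v\in H^{3s+d}(A):Lv=0\text{ inside }A\}.
\]

\subsubsection{Contraction on the Site}

\begin{lemma}\label{lem:contract}
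Almost surely, $\pi_n(e^{\Lambda_n/2})\leq e^{C\sqrt n}$ for all $n\geq1$.
\end{lemma}

The proof is in Appendix \ref{app:contract}. Note that $\Lambda_n\geq n\|\sqrt{\gamma\lambda}-\sqrt{\gamma\lambda_0}\|_2^2$. So even when $a>0$, the posterior contracts in the filtered distance of \citet{GL19}, and the mass outside a ball of radius $Cn^{-1/4}$ is at most $e^{-\sqrt n}$.

\subsubsection{Extrapolation Weights}

For $v\in\mathcal V$, let $u=u_v\in\HH_B$ solve
\begin{equation}
\ip u\varphi+n\int_A\rho u\varphi=\ip{\mathcal Ev}\varphi\qquad\text{for all }\varphi\in\HH_B.\label{eq:u}
\end{equation}
The following deterministic bounds are proved in Appendix \ref{app:weights}.

\begin{lemma}\label{lem:weights}
For all $n\geq1$ and all $v\in\mathcal V$ with $\|v\|_{H^{3s}(A)}\leq1$,
\[
n\|u\|^2_{L^2(A)}\leq Ch,\qquad\|u\|_{L^\infty(A)}\leq Ch^s,\qquad\Big|n\int_A\rho ug_0-a\log(1/h)\ip{\mathcal Ev}\Phi\Big|\leq C .
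\]
\end{lemma}

\subsubsection{The Residual Measure}

\begin{lemma}\label{lem:residual}
Almost surely $\mu_n(1)=o(n)$, and for all $n\geq1$ and $v\in\mathcal V$,
\[
\big|\mu_n(v)-a\log(1/h)\ip{\mathcal Ev}\Phi\big|\leq C\|v\|_{H^{3s+d}(A)} .
\]
\end{lemma}

\emph{Proof.} Lemma \ref{lem:contract} and Jensen's inequality give $\pi_n(\Lambda_n)\leq C\sqrt n$. We have $\mu_n=M-n\rho\,\pi_n(e^{g-g_0}-1)$ and $|e^x-1|\leq C(\psi(x)+\sqrt{\psi(x)})$. Hence $\mu_n(1)=M(1)+O(n^{3/4})=o(n)$.

Now use \eqref{eq:stein}, then \eqref{eq:u} with $\varphi=m$, then \eqref{eq:stein} again:
\[
\mu_n(v)=\ip m{\mathcal Ev}=\mu_n(u)+n\int_A\rho um=M(u)+n\int_A\rho ug_0-\pi_n\Big(n\int_A\rho u\,\psi(g-g_0)\Big).
\]
Lemma \ref{lem:weights} handles the middle term. It also bounds the last term by $\|u\|_{L^\infty(A)}\pi_n(\Lambda_n)\leq C\|v\|_{H^{3s}(A)}$, because $h^s\sqrt n=1$.

For the first term, Rosenthal's inequality gives, for $p\geq2$,
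\[
\EE|M(u_v)|^p\leq C_p\Big(\Big(n\int\rho u_v^2\Big)^{p/2}+n\int\rho|u_v|^p\Big)\leq C_ph^{p/2}\|v\|_{H^{3s}(A)}^p .
\]
Let $(v_i)$ be an orthonormal basis of $\mathcal V$. The embedding $H^{3s+d}(A)\subset H^{3s}(A)$ is Hilbert--Schmidt, so $\sum_i\|v_i\|^2_{H^{3s}(A)}<\infty$. The functional $v\mapsto M(u_v)$ has squared norm $\sum_iM(u_{v_i})^2$. By Minkowski's inequality this variable has $L^{p/2}$ norm at most $C_ph$. Taking $p$ large, the Borel--Cantelli lemma shows that it is almost surely bounded in $n$. $\square$

\subsection{Proof of Theorem \ref{thm:sites}: Logarithmic regret in site problems}

\subsubsection{Separating the Sites}

Choose disjoint concentric open balls $B_k$ with $A_k\subset B_k\subset S$, and $\chi_k\in\CC_c^\infty(B_k)$ equal to $1$ on $A_k$. The subspaces $\HH_{B_k}$ are orthogonal. So under the prior $g=\sum_kg_k+\eta$, with independent terms, $g_k\sim\Pi^{B_k}$, and $L\eta=0$ in each $B_k$. By interior elliptic regularity, every Sobolev norm of $\eta$ on a closed ball in $B_k$ has a finite second moment.

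Let $\Pi_{\mathbf n}$ be the posterior after $n_k\geq0$ visits to site $k$, for $k=1,\dots,K$. Let $\mathcal L_k$ be the likelihood from site $k$. Let $\pi^k$ and $\mu^k$ be the posterior and residual of Section \ref{sec:one} for that site, with $B=B_k$ and $a=0$. For $v$ smooth on $B_k$, the Cameron--Martin formula gives
\[
Z_k(v):=\frac{\int\mathcal L_k(y+v)\,\Pi^{B_k}(dy)}{\int\mathcal L_k(y)\,\Pi^{B_k}(dy)}=\int\exp\big(\ip y{\chi_kv}-\tfrac12\|\chi_kv\|_\HH^2\big)\,\pi^k(dy).
\]
By \eqref{eq:stein}, $\ip y{\chi_kv}$ has mean $\mu^k(v)$ under $\pi^k$. Jensen's inequality and \eqref{eq:harge} therefore give
\begin{equation}
\exp\big(\mu^k(v)-\tfrac12\|\chi_kv\|_\HH^2\big)\leq Z_k(v)\leq\exp\big(\mu^k(v)\big).\label{eq:sandwich}
\end{equation}

Fix data for which Lemma \ref{lem:residual} and the strong law for the counts hold at every site. Under the prior law of $\eta$, each $\mu^k(\eta)$ is a centred Gaussian variable with variance bounded uniformly in $\mathbf n$. By \eqref{eq:sandwich} and Jensen's inequality,
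\begin{equation}
c\leq\EE_\eta\prod_kZ_k(\eta)\leq C\qquad\text{for all }\mathbf n.\label{eq:norm}
\end{equation}

\subsubsection{Posterior Tails}

Let $N^k$ be the total count at site $k$. For $b\in\RR$, \eqref{eq:sandwich} and \eqref{eq:norm} give
\[
\Pi_{\mathbf n}\big(e^{bN^k-n_k(e^b-1)\theta_k}\big)=\frac{\EE_\eta\big[Z_k(\eta+b)\prod_{j\neq k}Z_j(\eta)\big]}{\EE_\eta\prod_jZ_j(\eta)}\leq Ce^{b\mu^k(1)}=e^{o(n_k)} .
\]
Since $N^k/n_k\to\theta_k^0$, Markov's inequality with $e^b=\theta_k^0/z$ yields
\begin{equation}
\Pi_{\mathbf n}(\theta_k\geq z)\leq\exp\big(-n_k\kl(\theta_k^0,z)+o(n_k)\big),\qquad z>\theta_k^0.\label{eq:LD}
\end{equation}
The same bound holds for $\Pi_{\mathbf n}(\theta_k\leq z)$ when $0<z<\theta_k^0$. Both are uniform in $(n_j)_{j\neq k}$.

Next fix $k$, $n_k$ and $z$. Define $Z_k^+(\eta)$ like $Z_k(\eta)$, but with the numerator restricted to $\{\theta_k>z\}$. It is positive for every $\eta$, since all multiples of $\chi_k$ lie in the support of $\Pi^{B_k}$. With $\eta$-probability at least $1/2$ we have $Z_k^+(\eta)\geq c$ and $\sum_j\|\chi_j\eta\|_\HH^2\leq C$. With probability at least $3/4$ we have $\sum_{j\neq k}\mu^j(\eta)\geq-C$. So \eqref{eq:sandwich} and \eqref{eq:norm} give
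\begin{equation}
\inf_{(n_j)_{j\neq k}}\Pi_{\mathbf n}(\theta_k>z)>0 .\label{eq:optimism}
\end{equation}

\subsubsection{Concluding the Proof}

Suppose that the set $J$ of sites visited finitely often is non-empty, and take $z>\theta^*$. By \eqref{eq:LD}, $\Pi_t(\theta_j\geq z)\to0$ for $j\notin J$. By \eqref{eq:optimism}, $\liminf_t\Pi_t(\theta_k>z)>0$ for $k\in J$. The conditional probabilities of choosing some site in $J$ then have an infinite sum, which contradicts L\'evy's conditional Borel--Cantelli lemma.

So almost surely every visit count $n_k(t)$ tends to infinity. By \eqref{eq:LD}, the conditional probability of a suboptimal choice tends to zero. The martingale strong law gives \eqref{eq:goal}.

Suppose now that the best site is unique, so that its share of the visits tends to one. Take a suboptimal $k$, a level $z\in(\theta_k^0,\theta^*)$, and $0<I<\kl(\theta_k^0,z)$. Choosing $k$ requires that the sampled $\theta_k$ be at least $z$, or that the sampled value of the best site be at most $z$. For large $t$ this has probability at most $e^{-In_k(t)}+e^{-ct}$.

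These probabilities are summable over the rounds with $n_k(t)\geq(1+\epsilon)I^{-1}\log t$. Hence $k$ is chosen in only finitely many such rounds, and $n_k(T)\leq(1+\epsilon)I^{-1}\log T+O(1)$. Letting $\epsilon\to0$ and $I\to\kl(\theta_k^0,\theta^*)$ proves \eqref{eq:LR}. $\square$

\subsection{Proof of Theorem \ref{thm:fail}: Linear regret below the threshold}

We use Section \ref{sec:one} with $A=A_1$ and $B=\RR^d$. The following lemma is proved in Appendix \ref{app:sign}.

\begin{lemma}\label{lem:sign}
If $B=\RR^d$, then $\Phi(x)<0$ for every $x\notin A$.
\end{lemma}

For $x\notin A$, the restriction $v$ of $\mathsf k(x,\cdot)$ to $A$ lies in $\mathcal V$. Its norm is bounded as $x$ ranges over the other sites. By \eqref{eq:stein}, $\mu_n(v)=m(x)$. Also $\ip{\mathcal Ev}\Phi=\Phi(x)$, because $\Phi$ is orthogonal to every function that vanishes on $A$. Lemmas \ref{lem:residual} and \ref{lem:sign} therefore give, almost surely,
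\begin{equation}
m(x)=\frac a{2s}\,\Phi(x)\log n+O(1)\leq-c\log n+C\qquad\text{uniformly on }\bigcup_{k\neq1}A_k.\label{eq:drift}
\end{equation}

Let $f_n$ be the $\pi_n$-probability that TS does not choose site $1$. Then
\[
f_n\leq\pi_n(\theta_1\leq\theta_1^0/2)+\pi_n\big(\max_{k\neq1}\theta_k\geq\theta_1^0/2\big).
\]
Jensen's inequality gives $\Lambda_n\geq n\,\kl(\theta_1^0,\theta_1)$. So by Lemma \ref{lem:contract} the first term is at most $e^{C\sqrt n-cn}$. By \eqref{eq:drift} and \eqref{eq:tail}, the second is at most $Ce^{-c\log^2n}$. Thus $\sum_nf_n<\infty$ almost surely. Each $f_n$ is less than one, since $\pi_n$ has full support in $\CC(S)$. Therefore
\begin{equation}
\mathbb P(\text{site 1 is chosen in every round})=\EE\prod_{n\geq0}(1-f_n)>0.\qquad\square\label{eq:stuck}
\end{equation}

\subsection{Proof of Theorem \ref{thm:hier}: Linear regret of the SGCP and QGCP}

Let $\lambda_0=c_0$ on $A_1$, and let $\mathcal B$ be the set of rates for which TS does not choose site $1$. Let $\mathcal L_n$ be the likelihood ratio against $\lambda_0$ after $n$ visits to site $1$, and put
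\[
f_n=\int_{\mathcal B}\mathcal L_n\,d\Pi\Big/\int\mathcal L_n\,d\Pi .
\]
Rates uniformly close to $c_0$ lie outside $\mathcal B$ and have positive prior mass, so $f_n<1$. By \eqref{eq:stuck}, it suffices to show that $\sum_nf_n<\infty$ almost surely.

\subsubsection{Prior Mass}

Let $w_0=0$ for the SGCP and $w_0=\sqrt{c_0}$ for the QGCP. Consider the event that $l\leq n^{-2}$, $\sup_S|\nabla W|\leq n$, $|W(0)-w_0|\leq1/n$ and $|\lambda^*-2c_0|\leq1/n$. It has prior probability at least $n^{-C}$ for large $n$, and it implies $\|\lambda-c_0\|_\infty\leq C/n$. The count is $O(n)$ almost surely. So there is a deterministic $C_0$ such that eventually $\int\mathcal L_nd\Pi\geq n^{-C_0}$.

\subsubsection{Tests}

Put $b=1/(4d+4)$, and choose an integer $J$ with $Jb/3>C_0+4$. Fix equally spaced points $x_1,\dots,x_J$ on a segment in the interior of $A_1$. Let $\mathcal T_n$ contain the rates that have Lipschitz constant at most $n^{b/2}$ and satisfy $|\lambda(x_i)-c_0|>n^{-b}$ for some $i$.

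For such a rate and large $n$, $\lambda-c_0$ has one sign and modulus at least $n^{-b}/2$ on the cube $Q_i$ of side $n^{-2b}$ centred at $x_i$. Reject $\lambda_0$ if the count in some $Q_i$ differs from its mean by more than $\frac14n^{1-b}\int_{Q_i}\gamma^{(1)}$. Poisson tail bounds show that both error probabilities are at most $Ce^{-c\sqrt n}$. By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, eventually $\int_{\mathcal T_n}\mathcal L_nd\Pi\leq e^{-c\sqrt n}$.

\subsubsection{Remaining Mass}

We now bound $\Pi(\mathcal B\setminus\mathcal T_n)$. Gamma and Gaussian tail bounds show that, outside an event of probability smaller than every power of $1/n$, the Lipschitz constant of $\lambda$ is at most $n^{b/2}$ and $\max_i|g(x_i)|\leq(\log n)^{2/3}$. On the rest of $\mathcal B\setminus\mathcal T_n$ we have $|\lambda(x_i)-c_0|\leq n^{-b}$ for all $i$.

Suppose first that $l\leq1/\log n$. Membership of $\mathcal B$ forces $\sup_S|g-g(x_1)|\geq c$, and hence $\sup_S|\nabla W|\geq c\log n$. This has probability at most $Ce^{-c\log^2n}$.

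Suppose instead that $l>1/\log n$. Given $l$ and $\lambda^*$, each $g(x_i)$ is confined to a set of Lebesgue measure at most $n^{-b/2}$. The covariance matrix of $(W(lx_i))_i$ has smallest eigenvalue at least $c\min(l,1)^{2J}$. Indeed, it is positive definite and continuous in $l$, and tends to a multiple of the identity as $l\to\infty$. As $l\to0$, the divided differences of orders $0,\dots,J-1$ converge in mean square to linearly independent variables, namely multiples of directional derivatives of $W$. So the density of $(g(x_i))_i$ is at most $(C\log n)^{J^2}$.

Together these give $\Pi(\mathcal B\setminus\mathcal T_n)\leq n^{-Jb/3}$ for large $n$. Since $\EE\mathcal L_n=1$, eventually $\int_{\mathcal B\setminus\mathcal T_n}\mathcal L_nd\Pi\leq n^{-C_0-2}$. Hence $f_n=O(n^{-2})$ almost surely. For the final claim, take a smooth $\lambda_0$ that is constant on $A_1$ and large on $A_2$. $\square$

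\subsection{Proof of Theorem \ref{thm:general}: General problems}\label{sec:general}

Fix a smooth bump with values in $[0,1]$ that is positive exactly on the open unit ball. Let $\mathcal X$ consist of its copies with rational centres in $S$ and rational radii below one. For $\chi\in\mathcal X$ put $e_t(\chi)=\int E_t\chi$. Let $\mathcal G$ consist of the finite unions of open balls in $\CC(S)$ with rational radii and with centres in a countable dense set containing $g_0$. By martingale convergence and the martingale strong law, almost surely:
\begin{itemize}
\item[(i)] for each $\chi\in\mathcal X$, $M_t(\chi)=o(e_t(\chi))$ if $e_t(\chi)\to\infty$, and $N_t(\chi)$ is bounded otherwise;
\item[(ii)] for each $G\in\mathcal G$, $T^{-1}\sum_{t\leq T}\big(\mathbf 1\{\log\lambda_t\in G\}-\Pi_{t-1}(g\in G)\big)\to0$.
\end{itemize}
Fix a realisation on which these hold and $\{m_t\}$ is relatively compact. By \eqref{eq:tail}, the laws of $g$ under $\Pi_t$ are tight in $\CC(S')$.

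Let $\Omega$ be the closed set of $x\in S$ such that $e_t(\chi)\to\infty$ whenever $\chi(x)>0$. On each compact subset of $S\setminus\Omega$, the total exposure and the total count stay bounded. Since $\gamma_t\leq1$, it follows that
\begin{equation}
\int_{S\setminus\Omega}\gamma_t\to0 .\label{eq:outside}
\end{equation}

\emph{The posterior learns $g_0$ on $\Omega$.} Let $\Pi_\infty$ be a weak limit point, and suppose that $e_t(\chi)\to\infty$. Let $O$ be the open set of $g$ with $\|g\|_{\CC(S')}<U$ and $e^g-\lambda_0>\epsilon$ on $S\cap\operatorname{supp}\chi$. For $0<b\leq1$, uniformly on $O$,
\[
D_{-b\chi}\geq\big(b\epsilon-b^2e^U-o(1)\big)e_t(\chi)-C .
\]
This tends to infinity if $b$ is small. By \eqref{eq:shift} with $F=1$, $\Pi_t(O)\to0$, so $\Pi_\infty(O)=0$. The shift $b\chi$ excludes $e^g-\lambda_0<-\epsilon$ in the same way. Thus, $\Pi_\infty$-almost surely, $g$ meets $g_0$ somewhere in the convex set $S\cap\operatorname{supp}\chi$. Letting $\chi$ vary, every $g$ in the support of $\Pi_\infty$ equals $g_0$ on $\Omega$. Hence
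\begin{equation}
\Pi_t\big(\sup\nolimits_\Omega|e^g-\lambda_0|\geq\epsilon\big)\to0\qquad\text{for all }\epsilon>0.\label{eq:learn}
\end{equation}

\emph{The posterior keeps mass near $g_0$.} Take $g_1$ in the support of $\Pi_\infty$. Since $g_0-g_1$ vanishes on $\Omega$, there is a smooth $u$, compactly supported in the interior of $S'$ and away from $\Omega$, with $\|g_1+u-g_0\|_{\CC(S)}<\epsilon/2$. Let $O$ be the open ball of radius $\epsilon/2$ about $g_1$ in $\CC(S')$. On $O$, $D_u$ is bounded below uniformly in $t$. So \eqref{eq:shift} gives $\Pi_t(O+u)\geq c\,\Pi_t(O)$. This applies along every convergent subsequence, and so
\[
\liminf_t\Pi_t\big(\|g-g_0\|_{\CC(S)}<\epsilon\big)>0\qquad\text{for all }\epsilon>0 .
\]
By (ii), a subsequence of the draws $\lambda_t$ converges uniformly to $\lambda_0$. With \eqref{eq:outside}, this shows that for each $\epsilon>0$ some action $\gamma'$ has $r(\gamma',\lambda_0)\geq r^*-\epsilon$ and $\int_{S\setminus\Omega}\gamma'\leq\epsilon$.

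\emph{Most rounds have small regret.} Given $\xi>0$, choose a compact $\mathcal K\subset\CC(S)$ that contains $g_0$ and has $\Pi_t(g\in\mathcal K)\geq1-\xi$ for all $t$. Let $U=1+\max_{g\in\mathcal K}\|e^g\|_\infty$. The compact set $\mathcal K\cap\{\sup_\Omega|e^g-\lambda_0|\leq\epsilon/2\}$ lies in some $G\in\mathcal G$ on which $e^g\leq U$ and $\sup_\Omega|e^g-\lambda_0|\leq\epsilon$. By \eqref{eq:learn} and (ii), the rounds with $\log\lambda_t\in G$ have lower density at least $1-\xi$. In those rounds, by \eqref{eq:outside},
\[
r(\gamma_t,\lambda_0)\geq r(\gamma_t,\lambda_t)-\epsilon-o(1)\geq r(\gamma',\lambda_t)-\epsilon-o(1)\geq r^*-(3+U)\epsilon-o(1).
\]
Therefore $\limsup_T\Reg(T)/T\leq C\xi+(3+U)\epsilon$. Let $\epsilon\to0$ and then $\xi\to0$. $\square$

\section{Conclusion}\label{sec:conclusion}

Whether TS succeeds with a GCP depends on how the posterior extrapolates, which filtered contraction rates do not measure. For Markov Mat\'ern priors with $s\geq\max(d,2)$, we have found the exact H\"older smoothness that site problems require. On the line, the same smoothness suffices for all regular problems. In these settings, a user who trusts only $\alpha$ derivatives should take $\nu\leq\alpha+1-d/2$. Theorem \ref{thm:hier} shows that a prior designed to adapt to smoothness need not be safe either.

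Several questions remain. Theorem \ref{thm:line} gives no rate. The bound \eqref{eq:LR} is almost sure, and for the expected regret we have proved only $o(T)$. We have not treated non-integer $s$, orders $s<d$, arbitrarily narrow sensors, or overlapping footprints when $d\geq2$. Our positive results also rely on the log-concavity of the LGCP likelihood, so other link functions will need further ideas.

\appendix

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Extend $f$ to a compactly supported function on $(-1,2)$ with comparable $\CC^{s-1}$ norm. By density we may take $f$ smooth.

\emph{Interpolation.} For finite $X\subset S$, let $I_Xf$ minimise $\int|m^{(s)}|^2$ among those $m\in H_0^s(-1,2)$ that equal $f$ on $X$. We need the bound of \citet{Volkov05},
\begin{equation}
\|(I_Xf)^{(s-1)}\|_\infty\leq C_s\|f^{(s-1)}\|_\infty,\label{eq:volkov}
\end{equation}
and include a short derivation.

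Let $B_i$ be the B-splines of order $s$ on $[-1,2]$ with interior knots $X$, normalised to sum to one. Let $P$ be the $L^2$ projection onto their span, and put $G_{ij}=\int B_iB_j/\int B_i$. Shadrin's theorem implies $|(G^{-1})_{ij}|\leq Cq^{|i-j|}$, where $C$ and $q<1$ depend only on $s$ \citep[Corollary 5.3]{PS14}. The classical identity $(I_Xf)^{(s)}=Pf^{(s)}$ gives
\[
(I_Xf)^{(s-1)}(x)=\int f^{(s)}\,P\mathbf 1_{[-1,x]} .
\]
Write $P\mathbf 1_{[-1,x]}=\sum_ia_iB_i$. Then $(Ga)_i=\int_{-1}^xB_i/\int B_i\in[0,1]$. For some $i_0$, this is $1$ when $i\leq i_0$ and $0$ when $i>i_0+s$. The rows of $G$, and hence of $G^{-1}$, sum to one. So $|a_i-\mathbf 1\{i\leq i_0\}|\leq Cq^{|i-i_0|}$. The total variation of $P\mathbf 1_{[-1,x]}$ is at most $\sum_i|a_{i+1}-a_i|\leq C$, and integration by parts gives \eqref{eq:volkov}. Lower derivatives are bounded by integrating from $-1$.

\emph{Smoothing.} Let $m^0$ minimise $\tau\int|m^{(s)}|^2+\int V(m-f)^2$ over $H_0^s(-1,2)$. Suppose first that $V=\sum_iV_i\delta_{x_i}$ is a finite sum of point masses, where $V_i=\infty$ is allowed and means interpolation. By the Sherman--Morrison formula, $m^0$ traces a line segment as one weight runs from $0$ to $\infty$. By induction, $m^0$ is a convex combination of interpolants $I_Xf$. Hence $\|m^0\|_{\CC^{s-1}}\leq C\|f\|_{\CC^{s-1}}$.

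For general $V$, approximate it weakly by such measures on $S$. The minimisers are bounded in $H^s$, so a subsequence converges weakly in $H^s$ and strongly in $\CC^{s-1}$. The limit solves the Euler equation for $V$, so the bound persists.

\emph{The Mat\'ern operator.} Let $L_0=\tau(-1)^s\partial^{2s}$, and take $\chi\in\CC_c^\infty(-1,2)$ equal to $1$ near $S$. Then $z=\mathcal S_Vf-\chi m^0$ satisfies
\[
(L+V)z=-(L-L_0)(\chi m^0)-\big(L_0(\chi m^0)-\chi L_0m^0\big).
\]
The operator $L-L_0$ has order $2s-2$. The last bracket is supported outside $S$, where $m^0$ is a polynomial of degree below $2s$ on each side. So the right side has $H^{-s}$ norm at most $C\|m^0\|_{\CC^{s-1}}$. Testing against $z$ and using $V\geq0$ gives $\|z\|_\HH\leq C\|f\|_{\CC^{s-1}}$. Since $\HH$ embeds in $\CC^{s-1}(\RR)$, the lemma follows. $\square$

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

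\emph{Splitting by exposure.} Let $n_j=2^{2sj}$ and
\[
M_t^j=\sum_{i\leq t}\mathbf 1\{n_j\leq E_i<n_{j+1}\}\,(X_i-\gamma_i\lambda_0).
\]
The indicators are functions of location, known before $X_i$ is drawn. For every $n$ we have $\sum_i\gamma_i\mathbf 1\{E_i<n\}\leq n$ pointwise. So for any $j_0$, the total variation of $M_t'=M_t-\sum_{j\geq j_0}M_t^j$ is bounded, uniformly in $t$, by an integrable variable. We take $z_t'=L^{-1}M_t'$, which is then almost surely bounded in $\HH$.

Let $Q$ be a dyadic interval of length $h=2^{-j}$, and put
\[
Y_Q=\sup_t|M_t^j(Q)|+h^{-1}\int_Q\sup_t\big|M_t^j(Q\cap[x,\infty))\big|\,dx .
\]
For Lipschitz $\varphi$ and all $t$,
\begin{equation}
|M_t^j(\mathbf 1_Q\varphi)|\leq Y_Q\big(\|\varphi\|_{L^\infty(Q)}+h\|\varphi'\|_{L^\infty(Q)}\big).\label{eq:Y}
\end{equation}
For fixed $I\subseteq Q$, $M_t^j(I)$ is a compensated Poisson martingale whose compensator is at most $\sigma^2=Cn_jh$, where we may take $\sigma\geq1$. The maximal inequality for its exponential martingales with parameters $\pm1/\sigma$ gives $\mathbb P(\sup_t|M_t^j(I)|>x\sigma)\leq2e^{1-x}$. Thus $(\EE Y_Q^8)^{1/8}\leq Ch^{1/2-s}$, and $\mathbb P(Y_Q>h^{1/4-s})\leq Ch^2$.

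There are $1/h$ intervals at level $j$. So almost surely $Y_Q\leq h^{1/4-s}$ for all $Q$ at all large levels. Take $j_0$ so large that this holds for $j\geq j_0$, and that $2^{-j_0}\leq w$.

\emph{Matching moments.} Fix $t$ and such a $Q$ with $\mu=\mathbf 1_QM_t^j\neq0$. Then $E_t(y)\geq n_j$ for some $y\in Q$. By \eqref{eq:regular}, $E_t\geq wn_j/2$ on an interval $D$ of length $h$ with endpoint $y$. Let $\chi_Q$ be a fixed bump rescaled to $D$. Let $p_Q$ be the polynomial of degree at most $s$ such that
\[
\int E_t\chi_Qp_Q\varphi=\mu(\varphi)\quad\text{for all polynomials $\varphi$ of degree at most }s.
\]
Write $3Q$ for the concentric interval of length $3h$. Taking $\varphi=p_Q$ and using \eqref{eq:Y} gives $\|p_Q\|_{L^\infty(3Q)}\leq CY_Q/(n_jh)\leq Ch^{s-3/4}$. Hence $\|\chi_Qp_Q\|_{\CC^{s-1}}\leq Ch^{1/4}$.

Let $\varphi_x(y)=(x-y)_+^s/s!$ and $F_Q(x)=(\mu-E_t\chi_Qp_Q)(\varphi_x)$. Then $F_Q^{(s+1)}=\mu-E_t\chi_Qp_Q$, and $F_Q$ vanishes outside $3Q$ because the moments match. Moreover $F_Q(x)=\mu(\varphi_x-P\varphi_x)$, where $P$ is the $L^2(E_t\chi_Q)$ projection onto polynomials of degree at most $s$.

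By Cramer's rule and the Cauchy--Binet formula, $P\varphi_x$ is an average of Lagrange interpolants of $\varphi_x$ at $s+1$ points of $D$. For $x\in3Q$, divided differences of $\varphi_x$ of order $i\leq s$ are at most $Ch^{s-i}$. Newton's formula gives $|P\varphi_x|+h|(P\varphi_x)'|\leq Ch^s$ on $3Q$, whatever $E_t$ is. So $|F_Q|\leq Ch^sY_Q\leq Ch^{1/4}$.

\emph{Summing.} Put $p_t=\sum_Q\chi_Qp_Q$, $F=\sum_QF_Q$ and $z_t=L^{-1}F^{(s+1)}$. The sums are finite, and $F^{(s+1)}$ is a finite measure, so $z_t\in\HH$. Supports have bounded overlap at each level. Hence $\|p_t\|_{\CC^{s-1}}+\|F\|_\infty\leq C2^{-j_0/4}$. On the line, the derivatives of the Mat\'ern kernel up to order $2s$ are finite measures, so $\|z_t\|_{\CC^{s-1}}\leq C\|F\|_\infty$. Taking $j_0$ large completes the proof. $\square$

\section{Proof of Lemma \ref{lem:contract}}\label{app:contract}

The left side is finite for each $n$, so it suffices to treat large $n$. Note that $h^{-d}$ and $h^{-2}$ are at most $h^{-s}=\sqrt n$.

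\emph{Approximation.} Multiply $f$ by a cutoff equal to $1$ near $A$, so that $f\in\CC_c^{s-1}(B)$. For $0<t\leq1$, let $f_t$ be its mollification at scale $t$. We use a smooth kernel of small support whose moments of orders $1,\dots,s-1$ vanish. Then $f_t\in\CC_c^\infty(B)$ and
\begin{equation}
\|D^i(f_t-f)\|_\infty\leq Ct^{s-1-i}\quad(i<s),\qquad\|D^sf_t\|_\infty\leq C/t.\label{eq:moll}
\end{equation}
Fix a smooth $\Theta\geq1$ with $\Theta(z)=1$ for $z\leq1$ and $\Theta(z)=z$ for $z\geq2$. The function $-(-1)^s\delta^{s-1}\log(h\Theta(\delta/h))$ is within $Ch^{s-1}$ of $\zeta_A$ on $A$. Its derivatives up to order $s$ are at most $C/h$ on $S$. Cutting it off, multiplying by $a$ and adding $f_h$, we obtain $\tilde g\in\HH_B$ with
\[
\|\tilde g-g_0\|_{L^\infty(A)}\leq Ch^{s-1},\qquad\|\tilde g\|_\HH\leq C/h .
\]
Up to a constant, the log-likelihood is $M(g-\tilde g)-\Lambda_n(g)$. Thus
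\[
\pi_n(e^{\Lambda_n/2})=\int e^{M(g-\tilde g)-\Lambda_n/2}\,d\Pi^B\Big/\int e^{M(g-\tilde g)-\Lambda_n}\,d\Pi^B .
\]

\emph{Denominator.} Substitute $g=\tilde g+y$, and restrict to the symmetric set $\{\|y\|_{L^\infty(A)}\leq h^\nu\}$. There $\Lambda_n\leq Cn(h^{2\nu}+h^{2s-2})\leq C\sqrt n$. By the Cameron--Martin formula, symmetry and Jensen's inequality, the denominator is at least $e^{-C\sqrt n}\,\Pi^B(\|y\|_{L^\infty(A)}\leq h^\nu)$. The Mat\'ern process satisfies $\Pi(\|g\|_{\CC(S)}\leq\epsilon)\geq\exp(-C\epsilon^{-d/\nu})$ \citep[Lemma 3]{VZ11}, and Anderson's inequality transfers this to $\Pi^B$. So the denominator is at least $e^{-C\sqrt n}$.

\emph{Numerator.} Consider the grid cubes $Q$ of side $h$ that meet $A$. For each, choose a ball $D_Q\subset A$ of radius $h$ inside the concentric cube $Q^*$ of side $Ch$. Let $Y_Q$ be the norm of $\mathbf 1_QM$ dual to
\[
\|\varphi\|_Q^2=\sum_{i\leq s}h^{2i-d}\|D^i\varphi\|^2_{L^2(Q^*)} .
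\]
Point evaluations have bounded dual norm, and $nh^d=h^{-2\nu}\geq1$. Rosenthal's inequality in Hilbert space gives $\EE Y_Q^p\leq C_p(nh^d)^{p/2}$ for all $p\geq2$. The $Y_Q$ are independent, and there are $O(h^{-d})$ of them. Rosenthal's inequality again, with the Borel--Cantelli lemma, shows that almost surely
\[
\sum_QY_Q^2=O(n),\qquad\max_QY_Q=o(nh^d).
\]

Let $P_Q$ be the $L^2(D_Q)$ projection onto polynomials of degree below $s$. The functional $\varphi\mapsto\sum_QM(\mathbf 1_QP_Q\varphi)$ is integration against a function $\phi$ on $A$, with $|\phi|\leq Ch^{-d}\sum_QY_Q\mathbf 1_{D_Q}$. Hence $\|\phi\|_\infty=o(n)$ and $\|\phi\|_2^2\leq Cnh^{-d}$. By the Bramble--Hilbert lemma, the remainder $M'=M-\phi$ satisfies
\[
|M'(\varphi)|\leq Ch^\nu\sum_QY_Q\|D^s\varphi\|_{L^2(Q^*)}\leq Ch^{-d/2}\|\varphi\|_\HH .
\]
So $\int e^{M'(g-\tilde g)}d\Pi^B\leq\exp(Ch^{-d}+Ch^{-d/2-1})\leq e^{C\sqrt n}$.

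Finally, $xz\leq\psi(x)+z^2$ for all $x\in\RR$ and $z\geq-1$. Apply this with $x=g-g_0$ and $z=2\phi/(n\rho)$ to get
\[
\int\phi\,(g-\tilde g)\leq\Lambda_n/2+C\|\phi\|_2^2/n+C\|\phi\|_2h^{s-1}\leq\Lambda_n/2+C\sqrt n .
\]
The numerator is therefore at most $e^{C\sqrt n}$. $\square$

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Write $q=\mathcal Ev$ and $\|\varphi\|_n^2=\|\varphi\|_\HH^2+n\|\varphi\|_{L^2(A)}^2$. Since $\rho$ is bounded above and below on $A$, the form in \eqref{eq:u} is uniformly coercive in this norm. Interpolation gives $\|\varphi\|_{H^j(A)}\leq Ch^{s-j}\|\varphi\|_n$ for $j\leq s$. The trace inequality then gives, for $j<s$ and $R/2\leq t\leq R$,
\begin{equation}
\|D^j\varphi\|^2_{L^2(|x|=t)}\leq C\|\varphi\|_{H^j(A)}\|\varphi\|_{H^{j+1}(A)}\leq Ch^{2(s-j)-1}\|\varphi\|_n^2.\label{eq:trace}
\end{equation}

We have $Lq=0$ in $B\setminus\partial A$. By regularity for the Dirichlet problem, $q$ is in $H^{2s}$ on each side of $\partial A$, with norm at most $C\|v\|_{H^{2s}(A)}$. Green's formula on the two sides gives
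\begin{equation}
\ip q\varphi=\sum_{|\beta|<s}\int_{\partial A}b_\beta D^\beta\varphi,\qquad\|b_\beta\|_{L^2(\partial A)}\leq C\|v\|_{H^{2s}(A)}.\label{eq:green}
\end{equation}
With \eqref{eq:trace}, this shows that $|\ip q\varphi|\leq Ch^{1/2}\|v\|_{H^{2s}(A)}\|\varphi\|_n$.

\emph{Decay away from the boundary.} With $\Theta$ as in Appendix \ref{app:contract}, let $\omega=\exp(\epsilon(\Theta(\delta/h)-1))$ for a small fixed $\epsilon>0$. Then $\omega=1$ outside $A$ and near $\partial A$. Also $|D^i\omega^{\pm1}|\leq C\epsilon h^{-i}\omega^{\pm1}\mathbf 1_A$ for $1\leq i\leq s$. Put $z=\omega u$. For $|\beta|\leq s$, Leibniz's rule gives
\[
D^\beta(\omega^{\pm1}z)=\omega^{\pm1}(D^\beta z+e^\pm_\beta),\qquad\|e_\beta^\pm\|_2\leq C\epsilon\|z\|_n .
\]
So $\ip u{\omega^2u}\geq\|z\|_\HH^2-C\epsilon\|z\|_n^2$. Take $\varphi=\omega^2u$ in \eqref{eq:u}, and note that $\ip q{\omega^2u}=\ip qz$ by \eqref{eq:green}. For small $\epsilon$ we obtain $\|\omega u\|_n\leq Ch^{1/2}$. The case $\epsilon=0$ gives $\|u\|_n\leq Ch^{1/2}$, which proves the first claim.

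The set $\{|\delta|\leq t\}\cap S$ has measure at most $Ct$. So the Cauchy--Schwarz inequality also gives
\begin{equation}
n\int_A|u|\,h^{s-1}(1+\delta/h)^s\leq Cn\,h^{s+1/2}\,h^{s-1/2}=C.\label{eq:layer}
\end{equation}

\emph{The uniform bound.} Rotations are isometries of $\HH_B$, and they commute with $L$ and $\mathcal E$. Since $\zeta_A$ is radial, the rotated $\rho$ is a $\CC^{s-1}$ function of the rotation, with values in $L^\infty(A)$. We may therefore rotate \eqref{eq:u} and differentiate it up to $s-1$ times.

Let $\mathcal R$ be a product of at most $s-1$ operators $x_i\partial_j-x_j\partial_i$. Then $\mathcal Ru$ solves \eqref{eq:u} with $\mathcal Rv$ in place of $v$, up to terms $n\int_A(\mathcal R'\rho)(\mathcal R''u)\varphi$ in which $\mathcal R''$ has lower order. Since $\|\mathcal Rv\|_{H^{2s}(A)}\leq C$, induction gives $\|\mathcal Ru\|_n\leq Ch^{1/2}$.

By \eqref{eq:trace} with $j=0$, the $H^{s-1}$ norm of $u$ on each sphere $|x|=t\in[R/2,R]$ is at most $Ch^s$. As $s-1>(d-1)/2$, Sobolev embedding gives $|u|\leq Ch^s$ on these spheres. For $d=1$, \eqref{eq:trace} is already pointwise. For $|x|\leq R/2$ we have $|u|\leq C\omega^{-1}\|\omega u\|_\HH\leq Ce^{-c/h}$. This proves the second claim.

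\emph{The contribution of $f$.} Take $J$ with $2^{-J}\leq h<2^{1-J}$, and $\chi\in\CC_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. With $f_t$ as in \eqref{eq:moll}, set
\[
F=f_1+\sum_{j=1}^J\chi(2^j\delta)\,(f_{2^{-j}}-f_{2^{1-j}}).
\]
The $j$th term has derivatives up to order $s$ bounded by $C2^j$, and its support has measure at most $C2^{-j}$. So $\|F\|_\HH\leq Ch^{-1/2}$. Near $\partial A$ we have $F=f_{2^{-J}}$, so $|\ip qF|\leq C$ by \eqref{eq:green}. Then \eqref{eq:u} gives
\[
\Big|n\int_A\rho uF\Big|=|\ip qF-\ip uF|\leq C .
\]
By \eqref{eq:moll} and $s\geq2$, we have $|f-F|\leq C(h+\delta)^{s-1}$ on $A$. Hence \eqref{eq:layer} gives $|n\int_A\rho uf|\leq C$.

\emph{The contribution of $\zeta_A$.} On $A$,
\[
\zeta_A=\log(1/h)\,\Phi+(-1)^s\delta^{s-1}\log(h/\delta).
\]
The last term is at most $Ch^{s-1}(1+\delta/h)^s$ in modulus, so it contributes $O(1)$ by \eqref{eq:layer}. By \eqref{eq:u}, $n\int_A\rho u\Phi=\ip q\Phi+O(h^{1/2})$. Since $h^{1/2}\log(1/h)$ is bounded, the third claim follows. $\square$

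\section{Proof of Lemma \ref{lem:sign}}\label{app:sign}

By uniqueness $\Phi$ is radial; write $\Phi(t)$ for its profile. As $\Phi\in H^s(\RR^d)$, the profile is $\CC^{s-1}$ across $t=R$. So it has a zero of multiplicity $s-1$ there, with $\Phi^{(s-1)}(R)=-(s-1)!\,(2R)^{s-1}<0$. Outside $A$ we have $L\Phi=0$, and interior estimates show that $\Phi$ and its derivatives vanish at infinity.

It remains to exclude a further zero. We show that a radial solution $U$ of $(\Delta-\kappa^2)^jU=0$ on $[R,\infty)$ is identically zero if it vanishes at infinity with its derivatives and has $j$ zeros, counted with multiplicity.

For $j=1$, $U$ is a multiple of the positive, exponentially decaying solution $y(t)=t^{1-d/2}K_{d/2-1}(\kappa t)$, where $K$ is the modified Bessel function. So the claim holds. For $j>1$, Rolle's theorem shows that
\[
\mathcal W=t^{d-1}y^2(U/y)'=t^{d-1}(yU'-y'U)
\]
has at least $j-1$ zeros. It also tends to zero at infinity. So $\mathcal W'=t^{d-1}y\,(\Delta-\kappa^2)U$ has at least $j-1$ zeros. By induction $(\Delta-\kappa^2)U=0$, and the case $j=1$ gives $U=0$. $\square$

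\end{document}
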